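# The Set of Limits of Steepest Descent Coupled with Approximation

Claude

*Autonomous unpublished manuscript*

Let $f_\varepsilon$, $0<\varepsilon\le1$, be convex functions on $\mathbb R^n$ with a common domain, which approximate a convex function $f$ and whose minimizers converge to $x^*$. Attouch and Cominetti asked for the structure of the set $\Lambda$ of limits of the solutions of $\dot u+\partial f_{\varepsilon(t)}(u)\ni0$, $u(0)=u_0$, as the parametrization $\varepsilon(t)\downarrow0$ varies. Under mild assumptions of well-posedness and consistency, we prove that $\Lambda$ is path connected and that its closure collapses to $x^*$ through nested nonexpansive retractions. Conversely, every compact set with such a collapse is, after adding two dimensions, a Hausdorff limit of sets $\Lambda$ produced by viscosity methods. A finite two-dimensional complex is homeomorphic to some $\overline\Lambda$ if and only if it is collapsible. For viscosity methods, and for approximations definable in an o-minimal structure, the limits obtained with $\varepsilon(0)\le\varepsilon_0$ concentrate on a single arc as $\varepsilon_0\to0$.

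## 1. INTRODUCTION

Let $f$ be a proper, lower semicontinuous (lsc) convex function on $\mathbb R^n$, with a nonempty set $S$ of minimizers. Penalty and viscosity methods replace $f$ by functions $f_\varepsilon$ having a unique minimizer $x(\varepsilon)$, which tends to a distinguished point $x^*\in S$. Attouch and Cominetti [2] proposed to lower $\varepsilon$ during the descent:

$$\dot u(t)+\partial f_{\varepsilon(t)}(u(t))\ni0,\qquad u(0)=u_0. \tag{DADA}$$

They gave conditions under which a slow parametrization $\varepsilon(t)$ leads to $x^*$. A fast one keeps the solution near the steepest descent trajectory of $f$, which generally ends elsewhere. In the last of their open problems [2, Sect. 5.2] they ask for the structure of the set of all limits that can be produced by varying the parametrization. We write

$$\Lambda(\varepsilon_0)=\Big\{\lim_{t\to\infty}u(t):\ \varepsilon(0)\le\varepsilon_0\text{ and the limit exists}\Big\},\qquad \Lambda=\Lambda(1).$$

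Much is known about individual parametrizations. Fast ones are treated by Furuya, Miyashiba and Kenmochi [14]. Hierarchical selection by slow ones is studied by Cabot [8], Attouch and Czarnecki [3], and Attouch, Cabot and Czarnecki [1]. Convergence without any restriction on the speed is due to Baillon and Cominetti [4] for the exponential penalty in linear programming, and to Cominetti, Peypouquet and Sorin [9] for Tikhonov regularization. The path $x(\varepsilon)$ itself can be very irregular; see Bolte and Pauwels [5]. We know of no general result on the set $\Lambda$. In the one-dimensional example of [2] it is an interval, but a second variable already changes the picture.

**Example.** Let $f=0$ on $\mathbb R^2$, $f_\varepsilon(x)=\frac12(\varepsilon x_1^2+\varepsilon^2x_2^2)$ and $u_0=(1,1)$. The limit is $(e^{-\int\varepsilon},e^{-\int\varepsilon^2})$, so that

$$\overline{\Lambda(\varepsilon_0)}=\{x:\ 0\le x_1\le1,\ x_1^{\varepsilon_0}\le x_2\le1\}.$$

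This region can be flattened within itself, first horizontally and then vertically, down to $x^*=0$. As $\varepsilon_0\to0$ it shrinks to the broken line through $(1,1)$, $(0,1)$, $(0,0)$.

To describe the first feature, we call a closed set $L$ *metrically collapsible* to $a\in L$ if there are nonexpansive maps $\Phi_s:L\to L$, $0\le s\le1$, with $\Phi_s(x)$ continuous in $(s,x)$ and

$$\Phi_0=\mathrm{id},\qquad\Phi_1\equiv a,\qquad\Phi_s\circ\Phi_t=\Phi_{\max(s,t)}. \tag{1}$$

Without nonexpansiveness this is Isbell's notion of free contractibility [15]. Our answer to the question of [2] has three parts.

First, under the assumptions of Sect. 2, $\overline\Lambda$ is always metrically collapsible to $x^*$ (Theorem 4.1). Neither strong convexity nor any regularity of the path $x(\varepsilon)$ is required.

Second, there is no other restriction that is stable under approximation. A compact set is metrically collapsible exactly when it is a Hausdorff limit of sets $\Lambda$ in a space with two more dimensions (Theorem 5.1). For Tikhonov regularization with $x^*=0$, the corresponding class consists of the star-shaped sets. Up to homeomorphism, every collapsible complex occurs without approximation, and no other complex of dimension two does (Theorem 5.3).

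Third, the broken line of the example has a counterpart for every viscosity method and every definable approximation, and for all three methods studied in [2]. In these cases $\Lambda(\varepsilon_0)$ converges to an arc, which for feasible $u_0$ joins the limit of steepest descent to $x^*$ (Theorem 6.2). For Tikhonov regularization with a small constant parameter, the underlying motion in two phases is familiar; see for instance [6].

The method is to discard the values of $f_\varepsilon$, and with them all time scales, and to pass to the limit in the family of sublevel sets. The limit dynamics is a sweeping process in the sense of Moreau [18]. Descent curves of nested convex sets have been studied in [11, 12, 16, 17]. Section 3.1 recalls that theory in the form we need, and we claim no novelty for it. Unlike [2], we work in finite dimension throughout.

## 2. BASIC ASSUMPTIONS

A *parametrization* is a continuous nonincreasing function $\varepsilon:[0,\infty)\to(0,1]$ tending to $0$. A *solution* of (DADA) is continuous on $[0,\infty)$, is locally absolutely continuous on $(0,\infty)$, and satisfies the inclusion almost everywhere. A *scheme* for $f$ is a family $(f_\varepsilon)_{0<\varepsilon\le1}$ of proper lsc convex functions on $\mathbb R^n$ with the following properties.

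**(A1)** The $f_\varepsilon$ have a common domain $D$. For each $z\in D$, the function $\varepsilon\mapsto f_\varepsilon(z)$ is bounded on compact subsets of $(0,1]$. A solution exists for every parametrization and every initial point in $\overline D$.

**(A2)** $\liminf f_{\varepsilon_k}(x_k)\ge f(x)$ whenever $\varepsilon_k\to0$ and $x_k\to x$. Moreover $f_\varepsilon(z)\to f(z)$ for each $z\in\operatorname{ri}\operatorname{dom}f$.

**(A3)** For small $\varepsilon$, the function $f_\varepsilon$ has a unique minimizer $x(\varepsilon)$, and $x(\varepsilon)\to x^*$.

The exponential penalty, Tikhonov and penalization-viscosity methods of [2] satisfy these assumptions. A *viscosity scheme* is a scheme $f_\varepsilon=f+\varepsilon g$ with $g$ finite, strictly convex and coercive. We always take $u_0\in\overline D$, and we write $[g\le\lambda]$ for sublevel sets.

From (A2) and (A3) we get $x^*\in S$ and $\min f_\varepsilon\to\min f$. The distance between two solutions with the same parametrization is nonincreasing. For almost every $t$ and all $z$,

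$$\langle\dot u(t),u(t)-z\rangle\le f_{\varepsilon(t)}(z)-f_{\varepsilon(t)}(u(t)). \tag{2}$$

The next two lemmas allow us to lower the parameter almost without moving, and to stop near any optimal point.

**LEMMA 2.1.** *Given $x\in\overline D$ and $\varepsilon_1,\eta>0$, there is $h>0$ such that every solution starting at $x$ stays within $\eta$ of $x$ as long as $t\le h$ and $\varepsilon(t)\ge\varepsilon_1$.*

*Proof.* The functions $f_\varepsilon$, $\varepsilon\ge\varepsilon_1$, are pointwise bounded on $D$. They are therefore equi-Lipschitz on a relative neighborhood of a point of $\operatorname{ri}D$ [19, Theorem 10.6], and have a common minorant $-c(1+|\cdot|)$. Choose $z\in D$ with $|z-x|<\eta/3$. By (2), $\frac d{dt}|u-z|^2\le c'(1+|u-z|)$ with $c'$ independent of the parametrization, and the claim follows. ∎

**LEMMA 2.2.** *Every bounded solution has a cluster point in $S$. Moreover, there is a strictly decreasing parametrization $\bar\varepsilon$, with $\bar\varepsilon(0)=1$, for which the solution starting from any $x\in\overline D$ at any time $\tau\ge0$ has a limit $\ell(x,\tau)$. The map $\ell$ is continuous, and $\ell(x,\tau)\to p$ when $x\to p\in S$ and $\tau\to\infty$.*

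*Proof.* If a bounded solution has no cluster point in $S$, then (A2) gives $\liminf f_{\varepsilon(t)}(u(t))>f(z)$ for some $z\in\operatorname{ri}\operatorname{dom}f$. By (2), $|u-z|^2$ would tend to $-\infty$.

Let $(p_j)_{j\ge1}$ be dense in $S$, fix $z_0\in\operatorname{ri}\operatorname{dom}f$, and put $c=f(z_0)-\min f+1$. The points $p_{jk}=p_j+2^{-k}(z_0-p_j)$ lie in $\operatorname{ri}\operatorname{dom}f$ and satisfy $f(p_{jk})-\min f<c2^{-k}$. Choose $\bar\varepsilon$ decreasing so fast that

$$f_{\bar\varepsilon(t)}(p_{jk})-\min f_{\bar\varepsilon(t)}\le c2^{-k}\qquad(j\le k\le t).$$

By (2), on any subinterval of $[k,k+1]$ with $k\ge j$, the distance $|u-p_j|$ increases by at most $(2c)^{1/2}2^{-k/2}+2^{1-k}|z_0-p_j|$. Summing, we obtain

$$|u(t)-p_j|\le|u(t')-p_j|+\eta_j(t')\qquad(t\ge t'\ge\max(j,\tau)),$$

where $\eta_j(t')\to0$ as $t'\to\infty$, and $\eta_j$ does not depend on the solution. Thus $u$ is bounded and has a cluster point in $S$. Taking $p_j$ near that point shows that $u$ converges. Taking $t'=\tau$ and $p_j$ near $p$ proves the last assertion.

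Finally, $\ell$ is nonexpansive in $x$, and $\ell(x,\tau)=\ell(u(\tau'),\tau')$ for $\tau'\ge\tau$. Its continuity follows from Lemma 2.1. ∎

## 3. NESTS OF CONVEX SETS

### 3.1. Descent curves

Let $\mathcal K$ be the space of nonempty closed convex subsets of $\mathbb R^n$, with the topology of pointwise (equivalently, locally uniform) convergence of distance functions. This is Painlevé–Kuratowski convergence. It is metrizable, and the sets meeting a given closed ball form a compact subspace [20, Chap. 4].

A *nest* with apex $a$ is a continuous nonincreasing map $s\in[0,1]\mapsto C_s\in\mathcal K$ with $C_0=\mathbb R^n$ and $C_1=\{a\}$. A *descent curve* of the nest is a map $\gamma:[0,1]\to\mathbb R^n$ such that

$$\gamma(t)\in C_t,\qquad|\gamma(t)-z|\le|\gamma(s)-z|\quad\text{for all }s\le t,\ z\in C_t. \tag{3}$$

Taking $z=a$ shows that $\gamma$ is bounded. Taking for $z$ the projection of $\gamma(s)$ onto $C_t$ gives

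$$|\gamma(t)-\gamma(s)|\le2\operatorname{dist}(\gamma(s),C_t), \tag{4}$$

so $\gamma$ is continuous. It is also *self-contracted*, meaning that $|\gamma(t_2)-\gamma(t_3)|\le|\gamma(t_1)-\gamma(t_3)|$ for $t_1\le t_2\le t_3$. The length of a bounded self-contracted curve in $\mathbb R^n$ is at most a dimensional constant times its diameter ([11], extending [17]). Hence $\gamma$ has length at most $c_n|\gamma(0)-a|$.

**LEMMA 3.1.** *Let $a_0,\dots,a_J$ and $b_0,\dots,b_J$ satisfy $|a_j-b_j|\le|a_{j-1}-b_j|$ and $|a_j-b_j|\le|a_j-b_{j-1}|$ for $1\le j\le J$. Then*

$$|a_J-b_J|^2\le|a_0-b_0|^2+2\sum_{j=1}^J|a_j-a_{j-1}|\,|b_j-b_{j-1}|.$$

*Proof.* Add the squares of the two inequalities, use the identity

$$|a-b'|^2+|a'-b|^2=|a-b|^2+|a'-b'|^2+2\langle a'-a,b'-b\rangle,$$

and sum over $j$. ∎

**PROPOSITION 3.2.** *A nest has exactly one descent curve $s\mapsto\Phi_s(x)$ starting at each $x\in\mathbb R^n$. The maps $\Phi_s$ are nonexpansive, satisfy (1), and map each member of the nest into itself. If nests $C^k$ converge to $C$ uniformly in $s$ and $x_k\to x$, then $\Phi^k_s(x_k)\to\Phi_s(x)$ uniformly in $s$.*

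*Proof.* Apply Lemma 3.1 to two descent curves along finer and finer partitions. Since the curves are continuous and of finite length, the sum tends to $0$. Their distance is therefore nonincreasing, which gives uniqueness and nonexpansiveness.

For existence, project $x$ successively onto $C_{1/N},C_{2/N},\dots,C_1$. The resulting points satisfy (3) and (4) on the grid. By Ascoli's theorem a subsequence of their interpolants converges uniformly, and the limit satisfies (3). The same argument, with $z\in C_t$ approximated by its projections onto $C^k_t$, proves the last assertion.

If $x\in C_s$, then $z=x$ in (3) shows that $\Phi_t(x)=x$ for $t\le s$. Thus $C_s$ is invariant. Finally, $t\mapsto\Phi_{\max(s,t)}(x)$ is a descent curve starting at $\Phi_s(x)$, which gives (1). ∎

We call $\Phi$ the *collapse* of the nest.

### 3.2. Compactness

The function $\mu(C)=\int\operatorname{dist}(x,C)e^{-|x|^2}dx$ is continuous on $\mathcal K$ and strictly decreasing for inclusion. Every nest can therefore be reparametrized so that $\mu(C_s)=s\,\mu(C_1)$. This changes neither its members nor the images of its descent curves. Such a nest is called *normalized*.

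**LEMMA 3.3.** *A sequence of normalized nests with bounded apexes has a subsequence converging uniformly to a normalized nest.*

*Proof.* All the members lie in a compact subset of $\mathcal K$. If equicontinuity failed, there would be pairs $C^k_{s_k}\supset C^k_{t_k}$, with $t_k-s_k\to0$, converging to two distinct sets. These sets would be nested and have the same value of $\mu$, which is impossible. Ascoli's theorem applies. ∎

**LEMMA 3.4.** *A nonempty compact set $L\subset\mathbb R^n$ is metrically collapsible to $a$ if and only if it is invariant under the collapse of a nest with apex $a$. The metrically collapsible compact subsets of $\mathbb R^n$ form a closed class for the Hausdorff distance.*

*Proof.* Invariance is sufficient by Proposition 3.2. Conversely, let $\Psi$ be a metric collapse of $L$. The sets $K_s=\operatorname{conv}\Psi_s(L)$ decrease continuously to $\{a\}$. For $x\in L$, $s\le t$ and $z\in\Psi_t(L)$,

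$$|\Psi_t(x)-z|=|\Psi_t(\Psi_s(x))-\Psi_t(z)|\le|\Psi_s(x)-z|.$$

The points $z$ with $|\Psi_t(x)-z|\le|\Psi_s(x)-z|$ form a convex set, so the inequality holds on $K_t$. Complete $(K_s)$ to a nest by placing the closed $r$-neighborhoods of $K_0$ before it. Its descent curves from points of $L$ are the curves $s\mapsto\Psi_s(x)$, after an initial rest. Hence $L$ is invariant.

The second assertion follows from the first, Lemma 3.3 and Proposition 3.2. ∎

### 3.3. The limit nests of a scheme

Let $g$ be proper, lsc and convex, with a unique minimizer. Its nonempty sublevel sets depend continuously on the level, from above by lower semicontinuity and from below by convexity. Together with the closed $r$-neighborhoods of $\operatorname{dom}g$, $0\le r\le\infty$, they form a nest. After normalization we call it the *nest of $g$*.

For $x\in\overline{\operatorname{dom}g}$, the descent curve from $x$ traces the steepest descent trajectory $v$ of $g$, including its limit. (See [7] for the basic properties of $v$.) Indeed, $|v-z|$ is nonincreasing while $g(v)\ge g(z)$, so the points where $v$ first enters the sets $C_s$ satisfy (3). They fill the trajectory, because $g(v)$ decreases strictly until $v$ stops.

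A *limit nest* of a scheme is a uniform limit of the nests of $f_{\varepsilon_k}$ for some $\varepsilon_k\to0$. Limit nests exist by Lemma 3.3, and their apex is $x^*$. Uniform convergence has the following consequence.

> **(M)** If members $C(\varepsilon)$ of the nests of $f_\varepsilon$ converge to $C$ as $\varepsilon\to0$, then $C$ is a member of every limit nest.

For instance, $\overline D$ and its $r$-neighborhoods are members. By (A2), $[f_\varepsilon\le\lambda]\to[f\le\lambda]$ for $\lambda>\min f$. These sets are members too, and so is their limit $S$. We shall also use that a connected family of members contains every member lying between two of its sets.

Every normalized nest is a limit nest.

**LEMMA 3.5.** *Let $(C_s)$ be a normalized nest with apex $a$, and set*

$$g_\varepsilon(x)=\int_0^1\varepsilon^s\operatorname{dist}(x,C_s)^2\,ds+\varepsilon|x-a|^2.$$

*These functions are strongly convex with Lipschitz gradient, and form a scheme for $f=0$ with $x(\varepsilon)=a$. For $0<s<1$, the sets $[g_\varepsilon\le\varepsilon^s\ln(1/\varepsilon)]$ converge to $C_s$ and eventually contain each point of $C_s$. The nests of $g_\varepsilon$ converge to $(C_s)$.*

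*Proof.* The first assertion is immediate. For $z\in C_s$ we have $g_\varepsilon(z)\le2\varepsilon^s|z-a|^2$. If $x\notin C_s$, continuity gives $s'<s''<s$ and $c>0$ such that $\operatorname{dist}(\cdot,C_{s'})\ge c$ near $x$. There $g_\varepsilon\ge c^2(s''-s')\varepsilon^{s''}$. This proves the second assertion. By (M), every limit nest contains all the $C_s$, and being normalized it equals $(C_s)$. ∎

## 4. THE STRUCTURE OF THE LIMIT SET

**THEOREM 4.1.** *Consider a scheme satisfying (A1)–(A3), and let $u_0\in\overline D$ and $0<\varepsilon_0\le1$.*

(a) *The set $\Lambda(\varepsilon_0)$ is a path connected subset of $S$ containing $x^*$.*

(b) *If $\Phi$ is the collapse of any limit nest, then $\overline{\Lambda(\varepsilon_0)}$ is invariant under $\Phi$, and contains all the points $\Phi_s(u_0)$ that lie in $S$.*

*In particular, $\overline{\Lambda(\varepsilon_0)}$ is metrically collapsible to $x^*$, hence contractible. Each of its points $p$ is joined to $x^*$, within the set, by a curve of length at most $c_n|p-x^*|$.*

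*Proof.* (a) Lemma 2.2 gives the inclusion in $S$. To obtain $x^*$, choose small numbers $\varepsilon_k\downarrow0$. Hold the parameter at $\varepsilon_k$ for at least a unit of time, until the state is within $1/k$ of $x(\varepsilon_k)$. Then lower it to $\varepsilon_{k+1}$ so quickly that the state moves by at most $1/k$ (Lemma 2.1). The distance to $x(\varepsilon_{k+1})$ does not increase on the next plateau, so $u(t)\to x^*$.

Now let $u(t)\to p$ for a parametrization with $\varepsilon(0)\le\varepsilon_0$, and define $\tau(t)$ by $\bar\varepsilon(\tau(t))=\varepsilon(t)$. Following $\varepsilon$ up to time $t$ and the tail of $\bar\varepsilon$ afterwards shows that $\ell(u(t),\tau(t))\in\Lambda(\varepsilon_0)$. By Lemma 2.2, this point depends continuously on $t$ and tends to $p$. Thus $p$ is joined within $\Lambda(\varepsilon_0)$ to the curve $\{\ell(u_0,\tau):\bar\varepsilon(\tau)\le\varepsilon_0\}$, which lies in $\Lambda(\varepsilon_0)$ and does not depend on $p$.

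(b) Let $\Phi^k$ be the collapse of the nest of $f_{\varepsilon_k}$, along a sequence defining the limit nest. Suppose that $p_k\to p$, where $p_k$ is a state reached from $u_0$, with $\varepsilon(0)\le\varepsilon_0$, at a time when the parameter equals $\varepsilon_k$. We claim that

$$\Phi_s(p)\in S\quad\Longrightarrow\quad\Phi_s(p)\in\overline{\Lambda(\varepsilon_0)}. \tag{5}$$

After reaching $p_k$, hold the parameter at $\varepsilon_k$. The solution then traces the descent curve of the nest of $f_{\varepsilon_k}$. In finite time it reaches a point $q_k$ within $1/k$ of $\Phi^k_s(p_k)$, and $q_k\to\Phi_s(p)$ by Proposition 3.2. From there continue with the tail of $\bar\varepsilon$. The resulting limit is $\ell(q_k,\bar\varepsilon^{-1}(\varepsilon_k))$, which tends to $\Phi_s(p)$ by Lemma 2.2. This proves (5).

If $p=\lim u(t)\in\Lambda(\varepsilon_0)$, take $p_k=u(t_k)$ with $\varepsilon(t_k)=\varepsilon_k$. Since $S$ is a member of the limit nest, $\Phi_s(p)\in S$ for all $s$, and (5) applies. By continuity, $\overline{\Lambda(\varepsilon_0)}$ is invariant. Taking instead $\varepsilon(0)=\varepsilon_k$ and $p_k=u_0$ gives the other half of (b). The final assertions follow from Sect. 3.1. ∎

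**Example (The Viscosity Method).** For $f_\varepsilon=f+\varepsilon g$, the point $x^*$ minimizes $g$ on $S$. Let $\lambda\ge g(x^*)$. The set $[f_\varepsilon\le\min f+\varepsilon\lambda]$ contains $S\cap[g\le\lambda]$. Its points satisfy $g\le\lambda$ and $f\le\min f+\varepsilon(\lambda-\min g)$, so it converges to $S\cap[g\le\lambda]$.

By (M), these sets make up the part of every limit nest lying inside $S$. Hence $\overline\Lambda$ is invariant under the steepest descent of $g$ constrained to $S$. For Tikhonov regularization, $g=\frac12|\cdot|^2$, with $x^*=0$, this says that $\overline\Lambda$ is star-shaped about $0$.

## 5. THE CONVERSE: WHICH SETS OCCUR

In this section $\chi:\mathbb R^n\to\mathbb R^n$ is a smooth, compactly supported map equal to the identity on the unit ball. Both constructions use auxiliary variables of large size $R$. These steer the other variables at a cost of only $O(1/R)$ in the Hessian.

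### 5.1. Approximate realization by viscosity schemes

**THEOREM 5.1.** *For a nonempty compact set $L\subset\mathbb R^n$, the following are equivalent.*

(i) *$L$ is metrically collapsible.*

(ii) *$\{0\}\times L$ is a Hausdorff limit of sets $\Lambda$ of viscosity schemes on $\mathbb R^2\times\mathbb R^n$, with $f$ of class $C^\infty$ and a strongly convex viscosity function with Lipschitz gradient.*

(iii) *For some $k$, the set $\{0\}\times L$ is a Hausdorff limit of sets $\Lambda$ of schemes on $\mathbb R^k\times\mathbb R^n$.*

*One can use Tikhonov schemes with $x^*=0$ in (ii) if and only if $L$ is star-shaped about $0$.*

*Proof.* Clearly (ii) implies (iii), and (iii) implies (i) by Theorem 4.1 and Lemma 3.4. The necessity of star-shapedness follows from the preceding example. Assume (i), with $a=0$ after a translation, and let $\delta>0$.

*Step 1: replacing $L$ by a union of trajectories.* By Lemmas 3.4 and 3.5 and Proposition 3.2, there is a strongly convex $g$, with Lipschitz gradient and minimizer $0$, whose steepest descent trajectories from $L$ stay within $\delta$ of $L$. If $L$ is star-shaped about $0$, take $g=\frac12|\cdot|^2$. Let $T_\tau$ be the steepest descent semigroup of $g$, with $T_\infty=0$.

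The open $\delta$-neighborhood of $L$ is connected. Hence there is a smooth map $\psi:\mathbb R\to\mathbb R^n$, supported in $(e^{-4},e^{-3})$, whose image is within Hausdorff distance $\delta$ of $L$. The set

$$L'=\{T_\tau\psi(w):\ w\in\mathbb R,\ 0\le\tau\le\infty\}$$

is within $2\delta$ of $L$. It suffices to approximate $\{0\}\times L'$.

*Step 2: the scheme.* Let $\rho$ be smooth and convex, with $\rho=0$ on $(-\infty,0]$ and $\rho'=1$ on $[1,\infty)$. We first choose $K$ large, and then $R$ much larger. Put

$$q(x,y)=\tfrac12|y|^2-R\langle\psi(x_1/R),\chi(y/R)\rangle,$$

$$f(x,y)=\tfrac12x_1^2+x_2^2+\rho\big(x_2-R+Kq(x,y)\big).$$

Writing $\alpha=\rho'(x_2-R+Kq)\in[0,1]$, we have

$$\nabla^2f\succeq\alpha\big[\operatorname{diag}(1,2,KI)+O(K/R)\big]\succeq0.$$

So $f$ is convex, and $f\ge0=f(0)$. Take $f_\varepsilon=f+\varepsilon(\frac12|x|^2+g(y))$ and $u_0=(R,e^6R,0)$.

*Step 3: the solutions.* With $w=x/R$, the equations for $|y|<R$ are

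$$\dot w_1=-(1+\varepsilon)w_1+\alpha KR^{-2}\langle\psi'(w_1),y\rangle,\qquad\dot w_2=-(2+\varepsilon)w_2-\alpha/R,$$

$$\dot y=-\alpha K(y-\psi(w_1))-\varepsilon\nabla g(y).$$

The last equation keeps $y$ in the ball of radius $r=\max|\psi|$. Hence, with $\theta=(2Kr^2+1)/R$, we have $\alpha=1$ when $w_2\ge1+\theta$ and $\alpha=0$ when $w_2\le1-\theta$. The function $w_2$ is decreasing. Let $t_1<t_2$ be the times at which it takes these two values.

Define $t_*\in[2,3)$ by $\int_0^{t_*}(2+\varepsilon)=6$. For fixed $K$, uniformly in the parametrization,

$$t_1,t_2=t_*+O(1/R),\qquad w_1(t_1)=e^{t_*-6}+O(1/R).$$

The difference $d=y-\psi(w_1)$ vanishes at $t=0$. On $[0,t_1]$ it satisfies $|\dot d+Kd|\le c$, with $c$ independent of $K$, of $R\ge K$ and of the parametrization. Therefore $|d|\le c/K$ there, and

$$|y(t_2)-\psi(e^{t_*-6})|\le c/K+O(1/R).$$

After time $t_2$ the variables decouple. The solution converges to $(0,T_\tau y(t_2))$, where $\tau=\int_{t_2}^\infty\varepsilon$.

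Parametrizations that are constant on $[0,t_2]$ give every $t_*\in[2,3)$, and their continuations give every $\tau\in(0,\infty]$. Since $T_\tau$ is nonexpansive, the Hausdorff distance from $\Lambda$ to $\{0\}\times L'$ is at most $c/K+O(1/R)$. ∎

### 5.2. Exact realization

**LEMMA 5.2.** *Let $g$ be finite and strongly convex on $\mathbb R^n$, with minimizer $0$. Let $L$ be the image of a smooth, compactly supported map $\psi:\mathbb R^k\to\mathbb R^n$, and suppose that $L$ is invariant under the steepest descent of $g$. Then $\overline\Lambda=\{0\}\times L$ for some initial point and some scheme on $\mathbb R^k\times\mathbb R^n$ whose members are finite and strongly convex and whose path $x(\varepsilon)$ is Lipschitz.*

*Proof.* We may assume that $\psi$ is supported in the interior of a simplex $\Delta$ with vertices $\zeta_0,\dots,\zeta_{k-1},\zeta_k=0$. For $\zeta\in\Delta$ put

$$w=x/R,\qquad J=R^{-1}D\psi(w),\qquad\lambda(w)=(I+JJ^T)^{-1}D\psi(w)(w-\zeta),$$

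$$F_\zeta(x,y)=\tfrac12|x-R\zeta|^2+\tfrac12|y|^2+R\langle\lambda-\psi,\chi(y/R)\rangle+\tfrac12|\psi|^2-\langle\lambda,\psi\rangle,$$

where $\lambda$ and $\psi$ are evaluated at $w$. The map $\lambda$ is bounded in $C^2$, uniformly for $R\ge1$ and $\zeta\in\Delta$. Thus $\nabla^2F_\zeta=I+O(1/R)$, and $F_\zeta$ is strongly convex for large $R$.

Near the graph $G=\{y=\psi(x/R)\}$ we have

$$F_\zeta=\tfrac12|x-R\zeta|^2+\tfrac12|y-\psi|^2+\langle\lambda,y-\psi\rangle.$$

On $G$ this gives $\nabla_xF_\zeta=x-R\zeta-J^T\lambda$ and $\nabla_yF_\zeta=\lambda=J\nabla_xF_\zeta$. So the gradient is tangent to $G$, and it vanishes at $(R\zeta,\psi(\zeta))$. The motion on $G$ is

$$\dot w=\zeta-w+O(R^{-2}). \tag{6}$$

Let $\zeta(\varepsilon)$ be a Lipschitz path in $\Delta$ which visits $\zeta_1,\dots,\zeta_k$ in this order as $\varepsilon$ decreases from $1$, and which equals $0$ near $\varepsilon=1/2$. Define

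$$f_\varepsilon=F_{\zeta(\varepsilon)}\quad(\varepsilon>1/2),\qquad f_\varepsilon=\tfrac12|x|^2+\varepsilon g(y)\quad(\varepsilon\le1/2).$$

This is a scheme with the stated properties. Take $u_0=(R\zeta_0,0)\in G$. While $\varepsilon>1/2$ the solution stays on $G$, so $y\in L$. Afterwards $x\to0$ and $y$ follows a steepest descent trajectory of $g$. Hence $\Lambda\subset\{0\}\times L$.

For the reverse inclusion, start at $\zeta_0$ and follow (6) with $\zeta=\zeta_1,\dots,\zeta_k$ during times $t_1,\dots,t_k$. Call the endpoint $W_R(t_1,\dots,t_k)$. Without the error term we obtain a homeomorphism $W$ from $(0,\infty)^k$ onto $\operatorname{int}\Delta$, and $W_R-W=O(R^{-2})$ uniformly. By Brouwer's theorem, the image of $W_R$ contains $\operatorname{supp}\psi$ when $R$ is large.

Use plateaus of these durations, joined by quick transitions (Lemma 2.1) and followed by a tail with small integral. The resulting limits come arbitrarily close to any point $(0,\psi(w))$. ∎

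Recall that a finite simplicial complex $X$ is *collapsible* if it can be built from a vertex $X_0$ by steps $X_i=X_{i-1}\cup\Sigma_i$, where $\Sigma_i$ is a simplex meeting $X_{i-1}$ in the union of all its facets but one.

**THEOREM 5.3.** *Every finite collapsible complex is homeomorphic to $\overline\Lambda$ for a scheme of finite strongly convex functions with a Lipschitz path $x(\varepsilon)$. A finite complex of dimension at most two is homeomorphic to $\overline\Lambda$ for some scheme if and only if it is collapsible.*

*Proof.* Let $X=X_N$ be collapsible, and let $g(y)=\sum_j|y_j|+\frac12|y|^2$ on $\mathbb R^N$. In the nonnegative orthant, each coordinate of its steepest descent obeys $\dot y_j=-(1+y_j)$ until it reaches $0$.

We construct an embedding $h$ of $X$ in the orthant, polynomial on each simplex of a subdivision, such that $h(X_i)$ is invariant under this flow and lies in $\operatorname{span}(e_1,\dots,e_i)$. Start with $h(X_0)=0$.

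At step $i$, let $b$ be the barycenter of the exceptional facet of $\Sigma_i$, and let $v$ be the opposite vertex. Each point of $\Sigma_i$ is uniquely of the form $\xi+t(b-v)$, where $\xi\in\Sigma_i\cap X_{i-1}$ and $t$ lies between $0$ and the barycentric coordinate of $\xi$ at $v$. The pair $(\xi,t)$ is a piecewise linear function of the point. Set

$$h(\xi+t(b-v))=h(\xi)+t\,\big(h(\xi)+e_1+\dots+e_i\big).$$

The $i$th coordinate of this point is $t$, so $h$ remains injective. The flow keeps $\xi$ fixed and lowers $t$ to $0$, so $h(X_i)$ is invariant. This completes the induction.

Next, $L=h(X)$ is the image of a smooth, compactly supported map on $\mathbb R^k$, with $k=\max(1,\dim X)$. For each simplex of the subdivision, take a smooth map from a ball onto that simplex which equals one of its vertices near the boundary, and compose it with $h$. Extend it radially over an annulus by following the image of an edge path from that vertex to $X_0$, resting for a while at each vertex. Then place the finitely many maps so obtained on disjoint balls. Lemma 5.2 now gives the first assertion.

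Conversely, a complex homeomorphic to $\overline\Lambda$ carries a homotopy satisfying (1), by Theorem 4.1. In dimension at most two this forces collapsibility, by a theorem of Isbell (Lemma 7.1 below). ∎

Thus every finite tree occurs. The dunce hat [22], although contractible, does not occur for any scheme in any dimension.

## 6. THE "SMALL" PARAMETRIZATIONS

We now let $\varepsilon_0\to0$, and call $\Lambda_0=\bigcap_{\varepsilon_0>0}\overline{\Lambda(\varepsilon_0)}$ the *core*. In [2, Theorem 3.2] the path of minimizers is assumed to have finite length. We ask for a similar property of the other sublevel sets.

A set $C\in\mathcal K$ is a *short level* if there are sublevel sets $C(\varepsilon)$ of $f_\varepsilon$ converging to $C$, such that each point of a dense subset of $C$ is the limit of a continuous path $z(\varepsilon)\in C(\varepsilon)$ of finite length, defined for small $\varepsilon$. A scheme is *short* if it has a limit nest in which a short level lies strictly between any two distinct members contained in $\overline D$. By (M), a short scheme has only one limit nest.

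**PROPOSITION 6.1.** *Every viscosity scheme is short. So is every scheme for which $(x,\varepsilon)\mapsto f_\varepsilon(x)$ is definable in an o-minimal structure on the real field.*

*Proof.* For a viscosity scheme, the members strictly inside $\overline D$ are the sets $[f\le\lambda]$, $\lambda>\min f$, and the sets $S\cap[g\le\lambda]$. They are limits of the sublevel sets described in Sects. 3.3 and 4. Constant paths serve at the points with $f<\lambda$ in the first case, and at all points in the second.

For a definable scheme, let $C_t\subsetneq C_s\subset\overline D$ be members of a limit nest. Choose $p\in C_s\setminus C_t$ and $0<r<\operatorname{dist}(p,C_t)$, and put

$$C(\varepsilon)=\Big[f_\varepsilon\le\min_{|x-p|\le r}f_\varepsilon(x)\Big].$$

For small $\varepsilon$ the point $x(\varepsilon)$ lies outside this ball, so $\operatorname{dist}(p,C(\varepsilon))=r$. For each $z$, the projection of $z$ onto $C(\varepsilon)$ is a bounded definable function of $\varepsilon$. By the monotonicity theorem [13, Chap. 3], its coordinates are continuous and monotone near $0$. It therefore has finite length and converges.

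Thus $C(\varepsilon)$ converges to a short level $C$, which is a member of the nest by (M). Since $\operatorname{dist}(p,C)=r$, it lies strictly between $C_t$ and $C_s$. ∎

**THEOREM 6.2.** *Consider a short scheme, and let $\gamma$ be the descent curve of its limit nest from $u_0\in\overline D$.*

(a) *For every $\eta>0$ there is $\varepsilon_0>0$ such that every solution of (DADA) with $\varepsilon(0)\le\varepsilon_0$ stays within $\eta$ of $\gamma([0,1])$ for all time.*

(b) *As $\varepsilon_0\to0$, the sets $\Lambda(\varepsilon_0)$ converge in Hausdorff distance to $\Lambda_0=\gamma([0,1])\cap S$. This is a self-contracted arc ending at $x^*$, possibly reduced to a point. If $u_0\in\overline{\operatorname{dom}f}$, it starts at the limit of the steepest descent of $f$ from $u_0$.*

*Conversely, the image of every continuous self-contracted curve $[0,1]\to\mathbb R^n$ is the core of a short scheme on $\mathbb R^n$.*

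*Proof.* (a) Let $C$ be a short level and let $z(\varepsilon)$ be one of its paths. While $u\notin C(\varepsilon)$, inequality (2) gives $\langle\dot u,u-z(\varepsilon)\rangle\le0$. By the chain rule for continuous functions of bounded variation, $|u-z(\varepsilon)|$ then increases by at most the length traveled by $z(\varepsilon(t))$. As $\varepsilon(t)$ is monotone, this length tends to $0$ with $\varepsilon(0)$. By density we obtain, for each $z\in C$,

$$|u(t)-z|\le|u(t')-z|+o(1)\quad\text{if }u\notin C(\varepsilon)\text{ on }(t',t). \tag{7}$$

Here $o(1)\to0$ as $\varepsilon(0)\to0$, uniformly in $t'$, $t$ and the parametrization.

We may assume that $D$ is not a point. Fix $\delta>0$, let $l$ be the length of $\gamma$, and let $B$ be the closed ball of center $x^*$ and radius $|u_0-x^*|$. Choose $s_0<\dots<s_N$ such that $C_{s_0}=\overline D$, the sets $C_{s_1},\dots,C_{s_N}$ are short levels, $C_{s_N}$ lies within $\delta$ of $x^*$, and

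$$\operatorname{dist}(x,C_{s_j})\le\delta\quad\text{for all }x\in C_{s_{j-1}}\cap B.$$

Let $C^j(\varepsilon)$ be the sublevel sets associated with $C_{s_j}$.

Consider solutions $u_k$ with $\varepsilon_k(0)\to0$, and arbitrary times $T_k$. Put $t^k_0=0$ and

$$t^k_j=\inf\{t\ge t^k_{j-1}:\ u_k(t)\in C^j(\varepsilon_k(t))\}.$$

After passing to a subsequence, the largest $J$ with $t^k_J\le T_k$ is independent of $k$. By (7) with $z=x^*$, we may also assume that $u_k(t^k_j)\to b_j\in B$ for $j\le J$. Then $b_0=u_0=\gamma(s_0)$ and $b_j\in C_{s_j}$, and (7) gives

$$|b_j-z|\le|b_{j-1}-z|\qquad(z\in C_{s_j}).$$

As in (4), $|b_j-b_{j-1}|\le2\delta$. Lemma 3.1 with $a_j=\gamma(s_j)$ yields $|b_J-\gamma(s_J)|^2\le4\delta l$.

If $J<N$, apply (7) on $(t^k_J,T_k)$, with $z$ the projection of $b_J$ onto $C_{s_{J+1}}$. This gives $\limsup|u_k(T_k)-b_J|\le2\delta$.

If $J=N$, note that the convex set $C^N(\varepsilon)$ lies within $2\delta$ of $x^*$ for small $\varepsilon$. Let $t'\le T_k$ be the last time in the closure of $\{t:u_k(t)\in C^N(\varepsilon_k(t))\}$. Applying (7) on $(t',T_k)$ with $z=x^*$ gives $\limsup|u_k(T_k)-x^*|\le2\delta$.

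In both cases

$$\limsup_k\operatorname{dist}\big(u_k(T_k),\gamma([0,1])\big)\le2\delta+2\sqrt{\delta l}$$

along the subsequence. Since $\delta$ and the original sequences were arbitrary, (a) follows.

(b) By Theorem 4.1, $\gamma([0,1])\cap S\subset\overline{\Lambda(\varepsilon_0)}\subset S$. Together with (a), this gives the convergence and the formula for $\Lambda_0$. Since $S$ is a member of the nest, $\Lambda_0$ is a final portion of $\gamma$. A self-contracted curve is constant between two visits to the same point, so this portion is an arc or a point.

The members between $\overline{\operatorname{dom}f}$ and $S$ are the sublevel sets of $f$. If $u_0\in\overline{\operatorname{dom}f}$, the argument of Sect. 3.3 therefore shows that $\gamma$ traces the steepest descent trajectory of $f$ until it reaches $S$.

For the converse, take the convex hulls of the tails of the given curve, complete them to a nest as in Lemma 3.4, and normalize. Up to reparametrization, the curve is a descent curve of this nest. Lemma 3.5 provides a short scheme with this limit nest and with $S=\mathbb R^n$. Apply (b), with $u_0$ the initial point of the curve. ∎

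**Example (The Exponential Penalty Method).** Consider the linear program $\min\{c'x:Ax\le b\}$, with $m$ constraints and a nonempty bounded optimal face $S$. With $\sigma_i(x)=b_i-A_ix$, let

$$f_\varepsilon(x)=c'x+\varepsilon\sum_ie^{-\sigma_i(x)/\varepsilon}.$$

This scheme is short, since the real field with the exponential is o-minimal [21]. The point $x^*$ is the centroid [10], the point of $S$ whose increasingly ordered vector of slacks is lexicographically largest. Put $\sigma_i^*=\sigma_i(x^*)$. We claim that the limit nest inside $S$ consists of the polytopes

$$P_M=\{x\in S:\ \sigma_i(x)\ge\min(M,\sigma_i^*)\text{ for all }i\},\qquad M\ge0,$$

which decrease continuously from $S$ to $\{x^*\}$.

Let $M>0$ and $z\in P_M$. Then $\sigma_i(z)=\sigma_i^*$ whenever $\sigma_i^*<M$, since otherwise a small step from $x^*$ toward $z$ would improve the ordered slacks. Set $\kappa(\varepsilon)=\max_i|\sigma_i(x(\varepsilon))-\sigma_i^*|$. It follows that

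$$f_\varepsilon(x(\varepsilon)+z-x^*)-\min f_\varepsilon\le r(\varepsilon):=m\varepsilon e^{-(M-\kappa(\varepsilon))/\varepsilon}.$$

In the other direction, with $t_i=(\sigma_i(x(\varepsilon))-\sigma_i(x))/\varepsilon$, the optimality of $x(\varepsilon)$ gives

$$f_\varepsilon(x)-\min f_\varepsilon=\varepsilon\sum_ie^{-\sigma_i(x(\varepsilon))/\varepsilon}(e^{t_i}-1-t_i).$$

Near a point where $\sigma_i<\min(M,\sigma_i^*)$, the $i$th term alone eventually exceeds $r(\varepsilon)$. Points outside $S$ are excluded by (A2). So $[f_\varepsilon\le\min f_\varepsilon+r(\varepsilon)]\to P_M$, and (M) proves the claim.

Between consecutive values $\sigma^*_i$, the constraints of $P_M$ move at constant speed. A point moving with the least-norm velocity compatible with its active constraints satisfies (3). This velocity depends only on the active set, and its norm increases strictly whenever it changes. Hence there are finitely many changes. For feasible $u_0$, the core is thus a *polygonal line* from the limit of steepest descent to the centroid, obtained by raising the smallest slacks.

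**Example (The Penalization-Viscosity Approximation).** Let $f_0$ be convex and $k$-Lipschitz, attaining its minimum over a closed convex set $C$. For $\theta>1$, let

$$f_\varepsilon=f_0+\frac{\operatorname{dist}(\cdot,C)^2}{2\varepsilon^\theta}+\frac\varepsilon2|\cdot|^2.$$

The first two terms add up to at least $\min_Cf_0-k^2\varepsilon^\theta/2$. Consider the sublevel sets at the levels $r^2/(2\varepsilon^\theta)$ for $r>0$, then $\lambda>\min_Cf_0$, and then $\min_Cf_0+\varepsilon r^2/2$ for $r\ge|x^*|$. They converge, respectively, to

$$[\operatorname{dist}(\cdot,C)\le r],\qquad C\cap[f_0\le\lambda],\qquad S\cap[\,|\cdot|\le r].$$

Constant paths show that the scheme is short. As for Tikhonov regularization, the core is the closure of a trajectory of $\dot z+z+N_S(z)\ni0$, where $N_S$ is the normal cone.

**Example (A Core with Interior).** Finite length of $x(\varepsilon)$ alone does not suffice in Theorem 6.2. On $\mathbb R^2$ let $\nu(\theta)=(\cos\theta,\sin\theta)$ and

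$$f_\varepsilon(x)=\varepsilon\langle x,\nu(1/\varepsilon)\rangle^2+\varepsilon^2|x|^2,$$

so that $f=0$ and $x(\varepsilon)\equiv0$. For each line through $0$, some limit nest consists of the strips around that line, followed by its centered segments. By Theorem 4.1, the core contains $u_0$, is star-shaped, and is invariant under projection onto every such line. Projections onto slowly turning lines carry $u_0$ arbitrarily close to any point of the same norm. Since $|u(t)|$ is nonincreasing, the core is the whole closed disc of radius $|u_0|$.

## 7. APPENDIX

### 7.1. Free contractions of two-dimensional complexes

The following result goes back to Isbell [15]. We include a proof for completeness.

**LEMMA 7.1.** *A finite simplicial complex $X$ of dimension at most two which carries a homotopy satisfying (1) is collapsible.*

*Proof.* Collapse triangles through free edges as long as possible. If no triangle remains, we are left with a contractible graph, which is a tree and hence collapsible. Otherwise the remaining triangles form a complex $Y$ in which every edge belongs to at least two triangles. The fixed point sets $X_s=\Phi_s(X)$ are closed and decreasing. Let $s_0<1$ be the largest $s$ with $Y\subset X_s$.

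Let $E\subset Y$ be a polyhedral disc. Together, $E$, the track of $\partial E$ under $(\Phi_t)_{t\le s}$, and $\Phi_s|_E$ form a singular sphere in $X$. Since $H_2(X)=0$, its local degree at any interior point of a triangle is zero. So any such point of $E$ that is off the track lies in $\Phi_s(E)\subset X_s$. Since $X_s$ is closed, this gives two facts:

1. Each compact subset of $E\setminus\partial E$ lies in $X_s$ for some $s>s_0$.
2. If $\partial E\subset X_s$, then $E\subset X_s$.

Fix small conical neighborhoods of the vertices of $Y$. Apply the first fact to pairs of adjacent triangles, and to the cones over cycles in the links of vertices. We obtain $s>s_0$ such that $X_s$ contains the part of $Y$ outside the open neighborhoods, as well as the small cones over those cycles.

Every vertex of a link has degree at least two. Hence an edge of the link that lies on no cycle lies on a simple path joining two cycles. The small cone over that path is a disc with boundary in $X_s$, so it lies in $X_s$ by the second fact. Thus $Y\subset X_s$, contradicting the choice of $s_0$. ∎

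### 7.2. Open problems

1. Theorem 5.1 identifies the bounded limit sets up to an arbitrarily small error. Which metrically collapsible sets occur exactly?
2. Which complexes of dimension three or more are homeomorphic to some $\overline\Lambda$?
3. What remains of Theorem 4.1 in a Hilbert space, where Lemma 3.3 and the length bound are not available?
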